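\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\opt}{\mathrm{opt}}

\title{Optimal Real-Time Bidding Beyond the Fluid Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-Time Bidding algorithms spread a budget over a long sequence of second-price auctions. Fernandez-Tapia, Gu\'eant and Lasry modeled this task as a stochastic control problem and solved its fluid limit. In this article, we compute the next term of the true value function, uniformly over all budgets, as the expected number $n$ of auctions grows. We assume that the price density is continuous and positive, satisfies a mild condition at zero, and has a von Mises tail of index $\alpha\in(2,\infty]$. The correction is concentrated around the budget that pays on average for every auction, and its shape depends only on $\alpha$. Its size is $n^{(\alpha-2)/(2\alpha-2)+o(1)}$ for finite $\alpha$, and its maximum is equivalent to $2\sqrt{n/\pi}/\log n$ for one source of exponential prices. We give corrected bids that are asymptotically optimal at this order. The fluid bids are not: for light tails ($\alpha=\infty$) and at the critical budget, they lose asymptotically $2\pi/(\pi+2)$ times the optimal loss. For subcritical budgets of order $n$, we also find the exact logarithmic error, up to the edge of the critical window when $\alpha$ is finite.
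\end{abstract}

\section{Introduction}

An advertiser who buys inventory through Real-Time Bidding (RTB) takes part in a very large number of auctions, each involving a tiny share of the budget. A bid too low leaves money unspent at the end of the campaign, and a bid too high wastes it on expensive impressions. Dynamic programming settles this trade-off in principle, but it is costly at this scale, and one would rather replace the random flow of auctions by its average.

Fernandez-Tapia, Gu\'eant and Lasry \cite{fgl} did so for Vickrey auctions arriving as a Poisson process, with a quadratic penalty on overspending. Their main theorem gives the value function and the optimal bid of the fluid limit, first for one source of inventory and then for several. Below a critical budget, equal to the expected cost of all remaining auctions, the bid spreads the spending evenly. Above it, the bid is infinite. The theorem concerns the deterministic problem and gives no estimate of the distance to the stochastic one.

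Such estimates are found in the literature on dynamic stochastic knapsacks. Lueker \cite{lueker} obtained a logarithmic regret, and bounds of essentially this order are now known under various non-degeneracy conditions \cite{bbp,bray,liye}. The model closest to ours is that of Arlotto and Xie \cite{ax}, who show that, for a fixed capacity and equal rewards, the re-optimized fluid rule is within $O(\log n)$ of the fluid value. In the same regime, Arlotto, Kuo and Xie \cite{akx} prove that a version of this rule obeys the same central limit theorem as the optimal policy. For uniform weights and a fixed capacity, the coefficient of the logarithm is known \cite{gs,seks}.

At degenerate capacities the regret can be polynomial. This was shown by Besbes, Kanoria and Kumar \cite{bkk} for the multisecretary problem, and by Zhang \cite{zhang} for random sizes, where the order is $n^{1/2-1/(2\mathfrak p)}$ up to logarithmic factors, for a local mass exponent $\mathfrak p>1$. These works determine exponents and assume bounded sizes, which excludes the model of \cite{fgl}. Our exponent corresponds formally to $\mathfrak p=\alpha-1$.

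In this paper, under the regularity assumptions (H1) and (H2) on the price distribution stated below, we find the second term of the value function itself, with its constant and its dependence on the budget. The expansion is uniform over all budgets and over all penalties bounded away from zero, including the hard constraint, and it allows several sources. For power tails, the correction is given by a self-similar solution of a viscous Hamilton-Jacobi equation, of the kind constructed by Bidaut-V\'eron and Dao \cite[Theorem 1.3]{bvd}. For light tails it is explicit.

Several of our tools are borrowed. The martingale analysis of a re-solved spending rate is that of Jasin and Kumar \cite{jk}. Our lower bound extends the fluid bound of \cite{ax,br} by using a martingale multiplier, a standard device of stochastic duality (see \cite{bss}). The passage to the diffusion limit is a consistency argument in the spirit of Barles and Souganidis \cite{bs}.

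In Section 2, we recall the model and prove the uniform expansion. We also construct bids that attain it, and compute by how much the fluid bids miss it. In Section 3, we find the exact logarithmic error for subcritical budgets of order $n$, and compare the optimal trader with one who knows all prices in advance. The profiles are constructed in the appendix.

\section{A second-order expansion of the value function}

\subsection{The modeling framework}

We use the multi-source model of \cite[Section 3]{fgl}. We write $x^-=\max(-x,0)$.

\medskip\noindent\emph{Auctions:}

Requests arrive from $J\ge1$ sources according to independent Poisson processes. Time is scaled so that the total intensity is $1$. The horizon $n$ is then the expected number of auctions, and $\tau=n-t$ always denotes the remaining time. The prices to beat are independent, with a density that depends on the source. An impression from source $j$ has weight $\omega^j>0$, which may include the expected value of a conversion. We normalize $\max_j\omega^j=1$.

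Let $(\omega,p)$ be the weight and the price of a generic auction, and let $\xi=p/\omega\ge p$ be its \emph{unit price}. The trader chooses predictable unit bids $b_t\in[0,\infty]$, which may depend on the source. He wins, and pays $p$, when $\xi<b_t$. We set $m=\E[p]$, $\sigma^2=\E[p^2]$, and
\[
F(b)=\E[\omega;\xi<b],\qquad \bar F(b)=\E[\omega;\xi\ge b],\qquad f=F',
\]
\[
G(b)=\E[p;\xi<b]=\int_0^b sf(s)\,ds,\qquad \bar G=m-G,\qquad Q(b)=\E[p^2;\xi<b].
\]
With one source, $\omega=1$, $\xi=p$, and $f$ is the density of the price to beat. We assume throughout:
\begin{itemize}
\item[(H1)] $f$ is continuous and positive on $(0,\infty)$, and $\liminf_{b\to0}bf(b)/F(b)>0$.
\item[(H2)] $bf(b)/\bar F(b)\to\alpha\in(2,\infty]$ as $b\to\infty$.
\end{itemize}
The von Mises condition (H2) implies $\sigma<\infty$. Exponential, gamma, Weibull and lognormal laws satisfy both assumptions with $\alpha=\infty$. Pareto (Lomax) laws of index $\alpha>2$ satisfy them too. We put
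\[
q=\frac{\alpha}{\alpha-1}\in[1,2),\qquad \beta=1-\frac q2\in\Big(0,\frac12\Big],\qquad \Phi_0(z)=\frac{(z^-)^q}{q},
\]
with $q=1$ if $\alpha=\infty$.

\medskip\noindent\emph{Stochastic optimal control problem:}

The cash $S_t$ starts at $S$ and decreases by the prices paid. If $I_n$ is the total weight won, the value function is
\[
v_K(n,S)=\inf_b\E\big[-I_n+K(S_n^-)^2\big].
\]
We allow $K=\infty$, which means $S\ge0$ and $S_n\ge0$ almost surely. The \emph{loss} of a strategy is the total weight of the auctions it does not win, plus the penalty. The minimal expected loss is $\ell_K=v_K+n\E[\omega]$.

\subsection{The fluid limit and first bounds on its error}

\subsubsection{The fluid value and the fluid bid}

Let $B(a)=\bar G^{-1}(a)$ for $0<a\le m$, and $B(a)=\infty$ for $a\le0$. Bidding $B(a)$ saves cash at rate $a^+$ and loses weight at rate $L(a)=\bar F(B(a))$. The function $L$ is convex and nondecreasing on $(-\infty,m]$, with $L'=1/B$, and $L''=1/(B^3f(B))$ on $(0,m)$. We also set $g(y)=\E[\min(\omega,py)]$, so that $g''(y)=-y^{-3}f(1/y)$.

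Let $\tilde v_K$ be the fluid value and $\tilde\ell_K=\tilde v_K+n\E[\omega]$. In our notation, the theorems of \cite[Sections 2.3 and 3.1]{fgl} and the Hopf-Lax formula in their proofs read
\begin{equation}\label{fluid}
\tilde\ell_K(n,S)=\sup_{y\ge0}\Big(ng(y)-Sy-\frac{y^2}{4K}\Big)=\min_{d\ge S^-}\Big(nL\Big(m-\frac{S+d}n\Big)+Kd^2\Big).
\end{equation}
The minimizer $d^*$ is the planned overspending. If $S+d^*>0$, it satisfies $2Kd^*=L'(m-(S+d^*)/n)$. For $K=\infty$ we have $d^*=0$ and $\tilde\ell_\infty=nL(m-S/n)$. Taking $y=L'(m-S/n)$ in \eqref{fluid} gives, for $S>0$,
\begin{equation}\label{Kinf}
0\le\tilde\ell_\infty(n,S)-\tilde\ell_K(n,S)\le L'(m-S/n)^2/(4K).
\end{equation}

The \emph{fluid strategy} is the feedback bid of \cite{fgl} for $K\to\infty$, capped by the remaining cash as in \cite{ax}:
\[
b_t=\min\big(S_{t-},\,B(m-S_{t-}/\tau)\big).
\]
It never overspends. We denote its expected loss by $\ell^\fl(n,S)$, for $S\ge0$.

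\subsubsection{The scale of the correction}

The total price of all auctions has mean $mn$ and standard deviation $\sigma\sqrt n$. We therefore introduce
\begin{equation}\label{scales}
z=\frac{S-mn}{\sigma\sqrt n},\qquad c_n=B\Big(\frac\sigma{\sqrt n}\Big),\qquad r_n=\frac{\sigma\sqrt n}{c_n}.
\end{equation}
Bidding $c_n$ saves one standard deviation, and $r_n$ is the weight that this amount buys at unit price $c_n$.

\begin{Lemma}\label{rv}
We have $aL''(a)/L'(a)\to q-1$ as $a\downarrow0$, and $r_n=n^{\beta+o(1)}$. Locally uniformly in $\theta>0$ and $x\in\R$,
\[
c_{\theta n}/c_n\to\theta^{(q-1)/2},\qquad r_{\theta n}/r_n\to\theta^\beta,\qquad nL(-x\sigma/\sqrt n)/r_n\to\Phi_0(x).
\]
Locally uniformly in $y>0$,
\begin{equation}\label{tails}
\frac n{r_n}\bar F(c_n/y)\to\frac{y^\alpha}q,\qquad \frac n{r_nc_n}\bar G(c_n/y)\to y^{\alpha-1}.
\end{equation}
If $\alpha=\infty$, \eqref{tails} is asserted for $0<y<1$ only, and both limits are $0$.
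\end{Lemma}

\begin{proof}
By (H2), $\bar F(sb)/\bar F(b)\to s^{-\alpha}$, and this ratio is at most $s^{-2}$ for $s\ge1$ and large $b$. Hence
\[
\frac{\bar G(b)}{b\bar F(b)}=1+\int_1^\infty\frac{\bar F(sb)}{\bar F(b)}\,ds\to q.
\]
Since $r_nc_n/n=\bar G(c_n)$, this gives \eqref{tails}. With $b=B(a)$, we get $aL''(a)/L'(a)=\bar G(b)/(b^2f(b))\to q/\alpha=q-1$. Thus $L'(sa)/L'(a)\to s^{q-1}$, and by integration $L(sa)/(aL'(a))\to s^q/q$. The remaining claims follow. The convergences are locally uniform because they concern monotone functions with continuous limits, or products of such functions.
\end{proof}

\subsubsection{Two general bounds}

We first replace the constant multiplier in \eqref{fluid} by a martingale.

\begin{Lemma}\label{dual}
Let $Y$ be a bounded nonnegative right-continuous martingale with $Y_0$ constant, and let $t_i\le n$ be the auction times. Then
\[
\ell_K(n,S)\ge\E\sum_i\min(\omega_i,p_iY_{t_i})-SY_0-\frac{\E[Y_n^2]}{4K}.
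\]
In particular $\ell_K\ge\tilde\ell_K$. Likewise, under any strategy, the conditional expected loss after a stopping time $t$ is at least $\tilde\ell_K(\tau,S_t)$.
\end{Lemma}

\begin{proof}
We have $K(S_n^-)^2\ge-Y_nS_n-Y_n^2/(4K)$. By optional stopping, $\E[-Y_nS_n]=-SY_0+\E\sum_{i\text{ won}}p_iY_{t_i}$. So each auction contributes either $\omega_i$ or $p_iY_{t_i}$. The last two claims follow by taking $Y$ constant, working conditionally on the past for the last one.
\end{proof}

We now bound the loss of the fluid strategy at every budget. Unless stated otherwise, $C$ denotes constants that depend only on the law of $(\omega,p)$. Define $L_1$ on $\R$ by $L_1(0)=0$ and $L_1'(s)=L'(\min(s,m/2))$, and put $\Lambda(s)=L_1'(s)/s$ for $s>0$. Since $q-1<1-\beta$, Lemma \ref{rv} shows that $s^\beta\Lambda(s)$ decreases near $0$. It also decreases on $[m/2,\infty)$. Therefore
\begin{equation}\label{Lam}
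\Lambda(s')\le C(s/s')^\beta\Lambda(s)\quad\text{for }0<s\le s'.
\end{equation}
Moreover, $L_1''\le C\Lambda$ almost everywhere on $(0,\infty)$, and $L(s)\le Cs^2\Lambda(s)$ on $(0,m]$. Since $\Lambda(\sigma/\sqrt n)=r_n/\sigma^2$ for large $n$, we get
\begin{equation}\label{growth}
nL(s\sigma/\sqrt n)\le Cr_ns^{2-\beta}\quad\text{for }1\le s\le m\sqrt n/\sigma.
\end{equation}

\begin{Lemma}\label{apriori}
Let $S\ge0$ and $a=m-S/n$. For all large $n$,
\begin{equation}\label{ap1}
\ell^\fl(n,S)-\tilde\ell_\infty(n,S)\le Cr_n(1+|z|)^{-\beta/2}+C\log n.
\end{equation}
If $a>0$ and $n\ge\max(1,a^{-2})$, then
\begin{equation}\label{ap2}
\ell^\fl(n,S)-\tilde\ell_\infty(n,S)\le C\Lambda(a)\big(1+\log(na^2)\big).
\end{equation}
\end{Lemma}

\begin{proof}
The difference vanishes if $S=0$. Otherwise $S_t>0$ at all times. Put $\rho_t=S_t/\tau$, $a_t=m-\rho_t$ and $L_2=L-L_1$. The loss accrues at rate
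\[
L_1(a_t)+L_2(a_t)+e_t,\qquad e_t=\big(F(B(a_t))-F(S_t)\big)^+.
\]
The last unit of time costs at most $1$, so we consider $\tau\ge1$. For a $C^1$ function $\psi$, let $\Delta_\psi(a,h)=\psi(a+h)-\psi(a)-h\psi'(a)$. The process $\tau\psi(a_t)$ has drift
\begin{equation}\label{drift}
-\psi(a_t)-\big(\rho_t-G(b_t)\big)\psi'(a_t)+\tau\,\E\big[\Delta_\psi(a_t,p/\tau);\xi<b_t\big],
\end{equation}
where the expectation is over a generic auction. Note that $G(b_t)\le\rho_t$.

\medskip\noindent\emph{The terms $L_2$ and $e_t$.} We claim that
\begin{equation}\label{local}
e_t+\tau\,\E\big[\Delta_{L_2}(a_t,p/\tau);\xi<b_t\big]\le C/\tau.
\end{equation}
If $\rho_t\ge m/2$, then $e_t\le\bar F(S_t)\le m/S_t\le2/\tau$. Also $\Delta_{L_2}(a_t,h)=L_2(a_t+h)\le Ch^2$, because $L_2(s)\le C((s-m/2)^+)^2$ for $s\le m$. This gives \eqref{local}.

Now let $\rho_t<m/2$ and write $B=B(a_t)$, so that $G(B)=\rho_t$. By (H1), $bf(b)\ge\kappa F(b)$ on $(0,B(m/2)]$ for some $\kappa>0$. On this interval,
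\[
bF(b)=G(b)+\int_0^bF\le(1+1/\kappa)G(b),\qquad bG'(b)=b^2f(b)\ge\kappa G(b).
\]
If $S_t<2B$, then $e_t\le F(B)\le C\rho_t/B\le C/\tau$. In addition, $\Delta_{L_2}\le L(m)-L(a_t)=F(B)$ and $\Pb(\xi<B)\le CF(B)$, so \eqref{local} holds.

If $S_t\ge2B$, then $e_t=0$, and $p/\tau\le\rho_t/2$ for every auction won. For $a'\in[a_t,a_t+\rho_t/2]$ and $b'=B(a')$, we have $G(b')\ge G(B)/2$. As $b^{-\kappa}G(b)$ is nondecreasing, $b'\ge2^{-1/\kappa}B$. Hence $L''(a')\le1/(\kappa b'G(b'))\le C/(B\rho_t)$. Since $Q(B)\le B\rho_t$, \eqref{local} holds again.

Integrating \eqref{drift} with $\psi=L_2$, we obtain
\[
\E\int_0^{n-1}\big(L_2(a_t)+e_t\big)\,dt\le nL_2(a)+C\log n.
\]

\medskip\noindent\emph{The term $L_1$.} Let $M$ be the integral of $1/\tau$ against the compensated spending. It is a martingale with $\E[M_t^2]\le\sigma^2/\tau$, and
\[
da_t=-\big(\rho_t-G(b_t)\big)\,dt/\tau+dM_t.
\]
Thus $a_t\le a+M_t$, and $\E[L_1(a_t)]\le L_1(a)+\E[\Delta_{L_1}(a,M_t)]$.

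We have $\Delta_{L_1}(a,h)\le Ch^2\Lambda(|a|+|h|)$. For $|h|\le|a|/2$, this follows from $L_1''\le C\Lambda$ and the monotonicity of $L_1'$. For $|h|>|a|/2$, it follows from $\Delta_{L_1}(a,h)\le|h|L_1'(|a|+|h|)$. The function $h^2\Lambda(|a|+|h|)$ increases with $|h|$. Using this fact for $|h|\le\sigma/\sqrt\tau$, and \eqref{Lam} otherwise, we get
\[
\Delta_{L_1}(a,h)\le C(h^2+\sigma^2/\tau)\,\Lambda(|a|+\sigma/\sqrt\tau).
\]
Altogether,
\begin{equation}\label{master}
\ell^\fl(n,S)-nL(a)\le C\int_0^n\Lambda\Big(|a|+\frac\sigma{\sqrt\tau}\Big)\frac{d\tau}\tau+C(1+\log n).
\end{equation}

By \eqref{Lam}, the factor $\Lambda(\cdot)$ in this integral is at most
\[
Cr_n\big(|z|+\sqrt{n/\tau}\big)^{-\beta}\le Cr_n(1+|z|)^{-\beta/2}(\tau/n)^{\beta/4},
\]
which proves \eqref{ap1}. If $a>0$, it is also at most $C\Lambda(a)\min(1,(a^2\tau)^{\beta/2})$. Finally, $\log n=\log(na^2)+2\log(1/a)$ and $a^{-\beta}\le C\Lambda(a)$. This proves \eqref{ap2}.
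\end{proof}

\subsection{An almost-closed-form correction}

\subsubsection{The limiting profiles}

Two ordinary differential equations govern the correction. The first describes the optimal strategy and the second the fluid strategy:
\begin{align}
\tfrac12\Phi''+\tfrac z2\Phi'-\beta\Phi&=\tfrac1\alpha|\Phi'|^\alpha,\label{odeopt}\\
\tfrac12\Psi''+\tfrac z2\Psi'-\beta\Psi&=-z^-\Psi'-\Phi_0(z).\label{odefl}
\end{align}
For $\alpha=\infty$, the right-hand side of \eqref{odeopt} is $0$. Let $Z$ be a standard normal variable, with density $\varphi$ and distribution function $\mathsf N$. The following lemma is proved in the appendix.

\begin{Lemma}\label{profiles}
Each of these equations has a unique $C^2$ solution on $\R$ whose difference with $\Phi_0$ tends to $0$ at $\pm\infty$. The solutions satisfy $\Phi'<0$ and
\[
\Phi_0(z)<\E[\Phi_0(z+Z)]\le\Phi(z)<\Psi(z),
\]
where the middle inequality is strict if $\alpha<\infty$. If $\alpha=\infty$, then
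\begin{equation}\label{explicit}
\Phi(z)=\varphi(z)-z\mathsf N(-z),\qquad
\Psi(z)=\begin{cases}\dfrac{2\pi}{\pi+2}\,\Phi(z),&z\ge0,\\[2mm]-z+\dfrac2{\pi+2}\,\dfrac{\mathsf N(z)}{\varphi(z)},&z\le0.\end{cases}
\end{equation}
\end{Lemma}

\subsubsection{The expansion and the corrected bid}

Let $z_t=(S_t-m\tau)/(\sigma\sqrt\tau)$. For $R>1$, let $\hat t$ be the first time at which $|z_t|\ge R$ or $\tau\le n/R$. The \emph{corrected strategy} with parameter $R$ bids
\begin{equation}\label{bid}
b_t=\min\Big(S_{t-},\,\frac{c_\tau}{|\Phi'(z_{t-})|}\Big)
\end{equation}
up to time $\hat t$, and follows the fluid strategy afterwards. For finite $K$, it is run as if the initial cash were $S+d^*$.

\begin{Theorem}\label{main}
Assume (H1) and (H2), and fix $K_0>0$. The following hold as $n\to\infty$, uniformly in $K\in[K_0,\infty]$ and in the budget, where $S\in\R$ if $K<\infty$ and $S\ge0$ if $K=\infty$.
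\begin{itemize}
\item[(i)] The value function satisfies
\[
v_K(n,S)=\tilde v_K(n,S)+r_n\big(\Phi(z)-\Phi_0(z)\big)+o(r_n).
\]
\item[(ii)] For each $R$, the expected loss of the corrected strategy is at most $\ell_K(n,S)+r_n(\eps_R+o(1))$, where $\eps_R\to0$ as $R\to\infty$.
\item[(iii)] For $S\ge0$, the fluid strategy satisfies
\[
\ell^\fl(n,S)=\ell_\infty(n,S)+r_n\big(\Psi(z)-\Phi(z)\big)+o(r_n).
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $R$. Terms $o(1)$ refer to $n\to\infty$ and may depend on $R$. We write $\eps_R$ for quantities that do not depend on $n$, $S$ or $K$ and tend to $0$ as $R\to\infty$. In Steps 1 to 4 we assume $|z|<R$.

\medskip\noindent\emph{Step 1: a test function.} Use the variables $\theta=\tau/n$ and $x=(S_t-m\tau)/(\sigma\sqrt n)$, so that $z_t=x/\sqrt\theta$. Before $\hat t$, the pair $(\theta,x)$ stays in the compact set $[1/R,1]\times[-R,R]$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-R-1,R+1]$ and to $0$ outside $[-R-2,R+2]$. For $U=\Phi$ or $U=\Psi$, set
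\[
u(\theta,x)=\theta^\beta U(x/\sqrt\theta),\qquad w(\tau,S_t)=r_n\chi(x)u(\theta,x).
\]
On the compact set, $-\partial_\tau w=-r_nu_\theta/n+mu_x/c_n$, and
\[
w(\tau,S_t-p)-w(\tau,S_t)=-\frac{pu_x}{c_n}+\frac{r_n}n\,\frac{p^2}{2\sigma^2}\,(u_{xx}+\eta_n).
\]
Here $|\eta_n|$ is at most the modulus of continuity of $(\chi u)_{xx}$ at $p/(\sigma\sqrt n)$. This modulus is bounded, so $\E[p^2|\eta_n|]\to0$ uniformly, by dominated convergence.

Consequently, before $\hat t$, the sum of the accumulated loss and $w(\tau,S_t)$ has drift $(r_n/n)\mathcal D$, where
\begin{equation}\label{cons}
\mathcal D=-u_\theta+\tfrac12u_{xx}+\E[X;\xi\ge b_t]+o(1),\qquad
X=\frac n{r_n}\Big(\omega+\frac{pu_x}{c_n}\Big)-\frac{p^2u_{xx}}{2\sigma^2}.
\end{equation}
The $o(1)$ is uniform in the state and in the bids. Since $w$ is bounded, the compensated process is a true martingale.

\medskip\noindent\emph{Step 2: the sign of the drift.} Take $U=\Phi$ and $y=-u_x=\theta^{(1-q)/2}|\Phi'(z_t)|$. Then $y$ stays in a compact subset of $(0,\infty)$, and of $(0,1)$ if $\alpha=\infty$. Eq.~\eqref{odeopt} says that $-u_\theta+\frac12u_{xx}=y^\alpha/\alpha$.

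Fix $P>0$. Since $n/r_n\to\infty$ and $c_n\to\infty$, we have $X\ge0$ on $\{\xi\le P\}$ for large $n$. Hence, whatever the bids,
\[
\E[X;\xi\ge b_t]\ge-\frac n{r_n}\E\Big[\Big(\frac{py}{c_n}-\omega\Big)^+\Big]-C_R\,\E[p^2;\xi>P].
\]
The first expectation on the right equals $(y/c_n)\bar G(c_n/y)-\bar F(c_n/y)$. By \eqref{tails}, the first term tends to $-(y^\alpha-y^\alpha/q)=-y^\alpha/\alpha$. As $P$ is arbitrary, $\mathcal D\ge-o(1)$ for every strategy.

The bid \eqref{bid} equals $c_n/(y+o(1))$ by Lemma \ref{rv}. The cap is inactive, because $c_n=o(\sqrt n)$ and $S_t$ is of order $n$. By \eqref{tails}, $\mathcal D=o(1)$ for the corrected strategy.

Now take $U=\Psi$ and the fluid bid. This bid tends to infinity uniformly. Since $\bar F(S_t)=O(n^{-2})$ and $\bar G(S_t)=O(n^{-1})$, the cap is negligible, and Lemma \ref{rv} gives
\[
\frac n{r_n}\bar F(b_t)=\Phi_0(x/\theta)+o(1),\qquad \frac n{r_nc_n}\bar G(b_t)=\frac{x^-}\theta+o(1).
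\]
Therefore $\mathcal D=-u_\theta+\frac12u_{xx}+\Phi_0(x/\theta)+u_xx^-/\theta+o(1)$, which is $o(1)$ by \eqref{odefl}.

\medskip\noindent\emph{Step 3: the state at time $\hat t$.} At that time, $\theta=1/R$ or $|z_t|\ge R$. By Lemma \ref{profiles},
\[
0\le u(\theta,x)-\theta\Phi_0(x/\theta)=\theta^\beta(U-\Phi_0)(z_t)\le\eps_R.
\]
By \eqref{ap1} and Lemma \ref{rv}, $\ell^\fl-\tilde\ell_\infty\le r_n(\eps_R+o(1))$ at this state, provided the cash is nonnegative. For $|x|\le R+2$, Lemma \ref{rv} and \eqref{Kinf} give
\begin{equation}\label{flscale}
\tilde\ell_K(\tau,S_t)=r_n\big(\theta\Phi_0(x/\theta)+o(1)\big),
\end{equation}
uniformly in $\theta\in[1/R,1]$ and $K\ge K_0$. For $|x|>R+2$ we have $w=0\le\tilde\ell_K$. Thus, at time $\hat t$,
\begin{align}
w&\le\tilde\ell_K+r_n(\eps_R+o(1))&&\text{in all cases},\label{exit1}\\
\ell^\fl&\le w+r_n(\eps_R+o(1))&&\text{if }|x|\le R+1.\label{exit2}
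\end{align}

\medskip\noindent\emph{Step 4: verification.} For an arbitrary strategy, integrate the drift up to $\hat t$ with $U=\Phi$. Bound the subsequent loss by Lemma \ref{dual} and \eqref{exit1}. This gives
\[
\ell_K(n,S)\ge r_n\big(\Phi(z)-\eps_R-o(1)\big).
\]
Let $\ell^R(n,S)$ be the expected loss of the corrected strategy with cash $S$ and no overspending. Its jumps in $x$ up to $\hat t$ are $O(c_n/\sqrt n)=o(1)$, so \eqref{exit2} applies and
\[
\ell^R(n,S)\le r_n\big(\Phi(z)+\eps_R+o(1)\big).
\]
The same two arguments with $U=\Psi$ give $|\ell^\fl(n,S)-r_n\Psi(z)|\le r_n(\eps_R+o(1))$, once we control the exits with $|x|>R+1$. The process $x$ has no upward jumps, so such an exit requires winning at a price $p>\sigma\sqrt n$, and then $|x|\le(R+1)p/(\sigma\sqrt n)$. By \eqref{growth} and \eqref{ap1}, the subsequent expected loss is at most $C_Rr_np^2/n$. Summing over all auctions, these exits contribute at most $C_Rr_n\E[p^2;p>\sigma\sqrt n]=o(r_n)$.

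\medskip\noindent\emph{Step 5: all budgets and all penalties.} Put $\Gamma=\Phi-\Phi_0>0$. If $|z|\ge R$, then $\Gamma(z)$ and $(\Psi-\Phi_0)(z)$ are at most $\eps_R$. In that case the corrected strategy is the fluid one, and we can use \eqref{ap1} and $\ell_K\ge\tilde\ell_K$. Together with Step 4 and \eqref{flscale} at $\theta=1$, this yields
\begin{align*}
\ell_K-\tilde\ell_K&\ge r_n\big(\Gamma(z)-\eps_R-o(1)\big)&&\text{for every admissible }S,\\
\ell^R-\tilde\ell_\infty&\le r_n\big(\Gamma(z)+\eps_R+o(1)\big)&&\text{for }S\ge0,\\
\big|\ell^\fl-\tilde\ell_\infty-r_n(\Psi-\Phi_0)(z)\big|&\le r_n(\eps_R+o(1))&&\text{for }S\ge0.
\end{align*}
For finite $K$, let $z'=z+d^*/(\sigma\sqrt n)$. The corrected strategy overspends by at most $d^*$. By \eqref{fluid}, its expected loss is at most
\[
\ell^R(n,S+d^*)+K(d^*)^2\le\tilde\ell_K(n,S)+r_n\big(\Gamma(z')+\eps_R+o(1)\big).
\]
If $|z'|\ge R$, then $\Gamma(z')\le\eps_R$. Otherwise $d^*=L'(-z'\sigma/\sqrt n)/(2K)=o(1)$, so $\Gamma(z')=\Gamma(z)+o(1)$. In both cases the expected loss is at most $\tilde\ell_K+r_n(\Gamma(z)+\eps_R+o(1))$.

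Comparison with the lower bound proves (ii). Since $v_K-\tilde v_K=\ell_K-\tilde\ell_K$, letting $n\to\infty$ and then $R\to\infty$ proves (i) and (iii).
\end{proof}

\subsubsection{Interpretation of the corrected strategy}

For bounded $z$, the optimal loss is $r_n(\Phi(z)+o(1))$ and that of the fluid strategy is $r_n(\Psi(z)+o(1))$. Since $\Psi>\Phi$, even spending is suboptimal throughout the critical window. This is not caused by the cap: the lower bound in Step 4 applies unchanged to the uncapped fluid bid.

The reason depends on the tail. By \eqref{tails}, the corrected strategy loses weight at rate $(r_n/n)(y^\alpha/q+o(1))$ before $\hat t$. With a power tail, this rate is of order $r_n/n$ even when $z_t>0$, where the bid of \cite{fgl} is infinite. The trader declines the most expensive auctions as a precaution. With a light tail, the rate is negligible even when $z_t<0$. The trader postpones his savings, because the deficit may disappear by chance.

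\subsection{Examples}

Theorem \ref{main} gives the worst-case error of the fluid formula:
\[
\sup_S\,\big(v_K(n,S)-\tilde v_K(n,S)\big)\sim r_n\max_{\R}(\Phi-\Phi_0).
\]

Take one source with $f(p)=\mu e^{-\mu p}$, as in the numerical section of \cite{fgl}. Then $\sigma=\sqrt2/\mu$ and $\mu c_n\sim\frac12\log n$. The maximum of $\Phi-\Phi_0$ is $\varphi(0)$, so
\[
\sup_S\,(v_K-\tilde v_K)\sim\frac{2}{\sqrt\pi}\,\frac{\sqrt n}{\log n}.
\]
For this law, as for every law with $\alpha=\infty$, and for each fixed $z\ge0$, Eq.~\eqref{explicit} gives
\[
\frac{\ell^\fl(n,S)}{\ell_K(n,S)}\to\frac{2\pi}{\pi+2}\approx1.22.
\]

For a Pareto tail with $\bar F(b)\sim Ab^{-\alpha}$, we find $r_n\sim\sigma^q(qA)^{1-q}n^\beta$. With $\alpha=3$, the worst-case error is of order $n^{1/4}$.

\section{Extensions and discussion}

\subsection{Budgets below the critical window}

When $z\to-\infty$, Theorem \ref{main} only says that the error is $o(r_n)$. The next result gives its leading term.

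\begin{Theorem}\label{log}
Assume (H1) and (H2), and fix $\delta,K_0>0$. Let $\delta n\le S<mn$. If $\alpha=\infty$, assume also that $S\le(m-\delta)n$. Let $b$ be the fluid bid, defined by $G(b)=S/n$. Then, as $z\to-\infty$, uniformly in such $(n,S)$ and in $K\in[K_0,\infty]$,
\[
v_K(n,S)-\tilde v_K(n,S)\sim\frac{Q(b)}{b^3f(b)}\log|z|.
\]
The same equivalent holds for $\ell^\fl-\tilde\ell_K$. In particular, for fixed $S/n\in(0,m)$, the error is equivalent to $\frac{Q(b)}{2b^3f(b)}\log n$.
\end{Theorem}

\begin{proof}
Put $a=m-S/n$, $y=1/b$ and $k=L''(a)=-1/g''(y)=1/(b^3f(b))$. Note that $na^2=\sigma^2z^2$. In the range considered, the quantities
\[
y,\qquad ab,\qquad ak/y,\qquad \Lambda(a)/k,\qquad 1/k,\qquad 1/Q(b)
\]
are bounded. This follows from continuity when $a$ is bounded away from $0$, and from Lemma \ref{rv} when $a\to0$, in which case $q>1$.

Fix $\eps\in(0,1)$. We can choose $\eta\in(0,1/4)$ with $(1+2\eta)(m-\delta)\le m-\delta/2$ such that, whenever $|a'/a-1|\le2\eta$ and $|y'/y-1|\le2\eta$,
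\begin{gather*}
B(a')\le2b,\qquad L''(a')\le(1+\eps)k,\qquad Q(B(a'))\le(1+\eps)Q(b),\\
-g''(y')\le(1+\eps)/k,\qquad Q(1/y')\ge(1-\eps)Q(b).
\end{gather*}
Again this is continuity away from $a=0$. Near $a=0$ we use $Q(\infty)<\infty$ and the regular variation of $B$, of $L''(a)\sim(q-1)L'(a)/a$, and of $f(b)\sim\alpha\bar F(b)/b$.

Let $\tau_0=A/a^2$, where $A$ is a large constant. We have $n>\tau_0$ for $|z|$ large. Constants may now depend on $\delta$, $\eps$ and $K_0$.

\medskip\noindent\emph{Upper bound.} Run the fluid strategy until $|a_t-a|\ge\eta a$ or $\tau=\tau_0$, and let $\hat\tau$ be the time then remaining. Before this stopping time, for $A$ large,
\[
B(a_t)/\tau\le2ba^2/A\le\min(\eta a,\delta/2).
\]
So the cap is inactive, $a_t=a+M_t$, and $|a_t-a|\le2\eta a$ up to and including the stopping time. By Doob's inequality, $\Pb(\hat\tau\ge s)\le\sigma^2/(\eta^2a^2s)$ for $s>\tau_0$. Hence
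\begin{equation}\label{stop}
\E[\log(\hat\tau a^2)]\le C.
\end{equation}
By \eqref{drift} with $\psi=L$, the accumulated loss plus $\tau L(a_t)$ has drift at most $(1+\eps)^2kQ(b)/(2\tau)$. We apply \eqref{ap2} at the stopping time, where $\Lambda(a_t)\le Ck$, and use \eqref{stop}:
\[
\ell^\fl-\tilde\ell_\infty\le\tfrac12(1+\eps)^2kQ(b)\log(n/\tau_0)+Ck\le(1+\eps)^2kQ(b)\log|z|+Ck.
\]

\medskip\noindent\emph{Lower bound.} Let $b'=b/(1+2\eta)$. Let $M'$ be the compensated sum of the prices of all auctions with $\xi<b'$, won or not. Define $Y_0=y$ and $dY_t=k\,dM'_t/\tau$, stopped when $|Y_t-y|\ge\eta y$ or $\tau=\tau_0$. Let $\hat\tau$ now be the time remaining at this stopping time.

The jumps of $Y$ are at most $kba^2/A\le\eta y$ for $A$ large, so $|Y_t-y|\le2\eta y$ at all times. Doob's inequality gives $\Pb(\hat\tau\ge s)\le k^2\sigma^2/(\eta^2y^2s)\le C/(a^2s)$ for $s>\tau_0$. Thus \eqref{stop} holds again.

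An auction that moves $Y$ has $pY_t\le\omega b'(1+2\eta)y=\omega$. For such an auction, $\min(\omega,pY_t)=\min(\omega,pY_{t-})+kp^2/\tau$. Therefore
\[
\E\sum_i\min(\omega_i,p_iY_{t_i})=\int_0^n\E[g(Y_t)]\,dt+kQ(b')\,\E[\log(n/\hat\tau)].
\]
By Taylor's formula, $\E[g(Y_t)]\ge g(y)-\frac{1+\eps}{2k}\E[(Y_t-y)^2]$. By the It\^o isometry and Fubini's theorem,
\[
\int_0^n\E[(Y_t-y)^2]\,dt=k^2Q(b')\,\E[\log(n/\hat\tau)].
\]
Since $ng(y)-Sy=\tilde\ell_\infty$, Lemma \ref{dual} and \eqref{stop} give
\[
\ell_K-\tilde\ell_\infty\ge\tfrac{1-\eps}2kQ(b')\,\E[\log(n/\hat\tau)]-C\ge(1-\eps)^2kQ(b)\log|z|-Ck.
\]
Finally, $\ell_K\le\ell^\fl$, and $\tilde\ell_\infty-\tilde\ell_K$ is bounded by \eqref{Kinf}. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

The assumption $p^3f(p)\to0$ is used in \cite{fgl} to make the Hamiltonian twice continuously differentiable. By Theorem \ref{log}, it also makes the coefficient of the logarithm blow up as $S/n\uparrow m$.

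\subsection{What about hindsight?}

The regret bounds of \cite{bkk,zhang} compare a policy with a trader who sees all auctions in advance. In our model, the loss $D$ of this trader is the least total weight to give up so that the other auctions cost at most $S$.

\begin{Proposition}
Assume (H1) and (H2). For fixed $z$, the minimal regret satisfies
\[
\ell_\infty(n,S)-\E[D]=r_n\big(\Phi(z)-\E[\Phi_0(z+Z)]\big)+o(r_n).
\]
The coefficient is positive if $\alpha<\infty$ and zero if $\alpha=\infty$.
\end{Proposition}

\begin{proof}
For $s>0$, let $c=B(\min(s\sigma/\sqrt n,m))$. Let $W_s$ be the total weight of the auctions with $\xi\ge c$, and $P_s$ the total price of the others. If $P_s\le S$, then $D\le W_s$. If $P_s>S$, then $D\ge W_s$: the first set maximizes $\sum(p_i-c\omega_i)$, so no lighter set has a larger total price.

By Lemma \ref{rv}, $\E[W_s]\sim r_ns^q/q$. The variance of $W_s$ is at most its mean, so $W_s/r_n\to s^q/q$ in $L^2$. The variable $P_s$ has mean $mn-s\sigma\sqrt n$ for large $n$, and differs from the total price by a variable of variance $o(n)$. By the central limit theorem, $\Pb(P_s>S)\to\Pb(Z>z+s)$. Hence $D/r_n$ converges in law to $\Phi_0(z+Z)$.

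For $s\ge2|z|+1$, Chebyshev's inequality gives $\Pb(P_s>S)\le4/s^2$. The variables $W_{2s}$ and $P_s$ are independent, and $\E[W_{2s}]\le Cr_ns^{2-\beta}$ by \eqref{growth}. Therefore
\[
\E[D;P_s>S]\le\sum_{i\ge0}\E[W_{2^{i+1}s}]\,\Pb(P_{2^is}>S)\le Cr_ns^{-\beta}.
\]
On the complementary event, $D\le W_s$. So $D/r_n$ is uniformly integrable and its mean converges. We conclude with Theorem \ref{main} and Lemma \ref{profiles}.
\end{proof}

\subsection{Discussion of the assumptions}

Theorem \ref{main} gives no rate for its remainder. It gives an equivalent of the error for bounded $z$, and only the bound $o(r_n)$ when $z\to+\infty$. For $\alpha=\infty$, Theorem \ref{log} leaves open the leading term when $z\to-\infty$ and $S/n\to m$. Tails with $\alpha\le2$, floor prices and first-price auctions are not covered.

\section*{Conclusion}

Under (H1) and (H2), we have completed the fluid formula of \cite{fgl} with a second term that is valid for every budget. The error is logarithmic when the budget is a fixed fraction, less than one, of the expected total price, and of order $r_n$ near the critical budget. We have computed the constant in both cases. Even spending is optimal to this order in the first regime. In the second it is not, and the bid \eqref{bid}, which requires solving only one ordinary differential equation, closes the gap asymptotically.

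\section*{Appendix: Construction of the profiles}

We prove Lemma \ref{profiles}. Self-similar solutions for finite $\alpha$ appear in \cite{bvd}. We give a direct construction because we need the finer property $\Phi-\Phi_0\to0$ at $-\infty$.

Write the two equations as $\mathcal N[U]=\mathcal H(z,U')$, where $\mathcal N[U]=\frac12U''+\frac z2U'-\beta U$ and
\[
\mathcal H_\opt(z,s)=|s|^\alpha/\alpha,\qquad \mathcal H_\fl(z,s)=-z^-s-\Phi_0(z).
\]
A subsolution satisfies $\mathcal N[U]\ge\mathcal H(z,U')$, and a supersolution the reverse inequality.

\medskip\noindent\emph{Comparison.} Suppose that a subsolution minus a supersolution tends to $0$ at $\pm\infty$. At a positive maximum of this difference $V$, the two first derivatives agree, so $\frac12V''\ge\beta V>0$, which is impossible. Hence $V\le0$. This also proves uniqueness.

\medskip\noindent\emph{The case $\alpha=\infty$.} The function $\Phi$ in \eqref{explicit} equals $\E[(z+Z)^-]>z^-$, with $\Phi'=-\mathsf N(-z)$ and $\Phi''=\varphi$. It solves \eqref{odeopt}, and its multiples solve \eqref{odefl} for $z\ge0$. For $z\le0$, Eq.~\eqref{odefl} reads $\Psi''-z\Psi'-\Psi=2z$. It has the particular solution $-z$ and the homogeneous solution $\mathsf N/\varphi$, which vanishes at $-\infty$. At $0$, both branches of $\Psi$ have value $\sqrt{2\pi}/(\pi+2)$ and slope $-\pi/(\pi+2)$. The equation then shows that $\Psi$ is $C^2$.

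\medskip\noindent\emph{Barriers for $\alpha<\infty$.} Young's inequality gives $\mathcal H_\fl\le\mathcal H_\opt$. Let $\Theta(s,z)=\E[\Phi_0(z+\sqrt sZ)]$. It satisfies $\Theta_s=\frac12\Theta_{zz}$ and, by homogeneity, $2s\Theta_s+z\Theta_z=q\Theta$. Since $\Phi_0$ is convex and $\Phi_0'$ is $(q-1)$-H\"older,
\[
0<\Theta-\Phi_0\le Cs^{q/2},\qquad |\Theta_{zz}|\le Cs^{q/2-1}.
\]
Define
\[
\underline U(z)=\Theta(1,z),\qquad \overline U(z)=\int_0^\infty\frac{\Theta(s,z)}{(1+s)^2}\,ds.
\]
As $q<2$, both functions are finite, $C^2$ and decreasing. The remainder $\Delta_{\Phi_0}(z,h)$ is at most $C|h|^q$ and tends to $0$ as $|z|\to\infty$. By dominated convergence, $\underline U-\Phi_0$ and $\overline U-\Phi_0$ vanish at $\pm\infty$.

By the two identities for $\Theta$ and Jensen's inequality,
\[
\mathcal N[\underline U]=(q-1)\underline U=\tfrac1\alpha\E\big[|\Phi_0'(z+Z)|^\alpha\big]>\mathcal H_\opt(z,\underline U').
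\]
Next, $\frac12\Theta_{zz}-\frac z2\Theta_z=(1+s)\Theta_s-\frac q2\Theta$. An integration by parts in $s$ gives $\frac12\overline U''-\frac z2\overline U'=\beta\overline U-\Phi_0$. Thus
\[
\mathcal N[\overline U]=z\overline U'-\Phi_0\le\mathcal H_\fl(z,\overline U').
\]
So $\underline U$ is a subsolution and $\overline U$ a supersolution of both equations. By comparison, $\underline U\le\overline U$.

\medskip\noindent\emph{Existence.} We use Nagumo's theorem \cite[Chapter II]{dch}. Consider $U''=h(z,U,U')$ on a compact interval, with a $C^2$ subsolution lying below a $C^2$ supersolution. If $h$ is continuous and grows at most quadratically in $U'$ between them, then there is a solution between them.

For \eqref{odefl}, this gives solutions on every interval $[-i,i]$. The equation is linear, so their derivatives are locally bounded, uniformly in $i$. The Arzel\`a-Ascoli theorem provides a solution $\Psi$ on $\R$ between the barriers.

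For \eqref{odeopt}, choose an increasing sequence $(A_j)$ with $A_j>\overline U(-j-1)$ and $2A_j^{\alpha-1}>\alpha(j+1)$. On $[-i-1,i+1]$, replace $\mathcal H_\opt$ by $s^2\min(|s|,A_i')^{\alpha-2}/\alpha$, where $A_i'\ge A_i$ bounds the slopes of both barriers there. Nagumo's theorem gives a solution $U_i$ between the barriers.

Let $j\le i$. On $[-j-1,j+1]$, the equation gives $U_i''>0$ wherever $|U_i'|\ge A_j$. If $U_i'\le-A_j$ at a point of $[-j,j]$, this inequality therefore persists on a unit interval to the left. If $U_i'\ge A_j$, it persists on a unit interval to the right. Both contradict $0\le U_i<A_j$. Hence $|U_i'|<A_j$ on $[-j,j]$, and the truncation is inactive there. The Arzel\`a-Ascoli theorem provides a solution $\Phi$ on $\R$ between the barriers.

\medskip\noindent\emph{Strict inequalities.} For $\alpha<\infty$, $\underline U$ is a strict subsolution, so it cannot touch $\Phi$ from below. At a critical point of $\Phi$ we have $\Phi''=2\beta\Phi>0$. Since $\Phi$ is positive, tends to $0$ at $+\infty$ and has no local maximum, $\Phi'<0$ everywhere.

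Finally, for every $\alpha$, $\Phi$ is a subsolution of \eqref{odefl}. It is strict on $z>0$ if $\alpha<\infty$, and on $z<0$ if $\alpha=\infty$, where we use $|\Phi'|<1$. By comparison $V=\Psi-\Phi\ge0$. Moreover, $\frac12V''+\frac{|z|}2V'-\beta V\le0$ and $V\not\equiv0$. The strong maximum principle gives $V>0$. \qed

\end{document}
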